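\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\it Proof}.\ }{\hfill$\blacksquare$\par}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Aggregated Gradients without an Error Floor:\\ A Golden-Ratio Threshold for Client Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) lets clients train a common model on data that they keep to themselves. In the FedAgg method of Yuan and Wang, all clients follow the aggregated gradient for $L$ local epochs, each with its own learning rate. The known guarantee assumes bounded gradients, needs rates of order $1/L$, and stops at an error floor. We remove the floor and the gradient bound, and determine how far the rates may disagree. For $\beta$-smooth nonconvex losses and arbitrary rates, only the difference between the largest and smallest rate must be $O(1/(\beta L))$, and this order is necessary. For convex clients that choose their rates once per global iteration, the ratio of the rates matters instead, and its critical value is exactly $(1+\sqrt5)/2$. Below this value, under quadratic growth and for all large $L$, FedAgg converges linearly with a factor independent of the condition number, dimension and data heterogeneity. Above it, an explicit strongly convex problem traps FedAgg near a cycle for all large $L$. Linear convergence holds for every $L$ when the ratio is below $3/2$, and up to the golden ratio when a penalty of weight $1/(2L)$ is added.
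\end{abstract}

\section{Introduction}

Phones, sensors and hospitals hold data that is too large or too sensitive to collect in one place. Federated learning trains on such data by alternating local computation with model averaging at a server \cite{fedavg}.

Heterogeneity is a central obstacle. Different data pull the local models apart \cite{scaffold}, and different amounts of local progress change the objective being minimized \cite{fednova}. The second effect arises as soon as clients tune their own learning rates.

Yuan and Wang \cite{fedagg} address both effects with FedAgg. Every client moves along the average of all current local gradients, which is supplied as a mean-field term, and uses its own rate in an interval $[\delta_-,\delta_+]$. Consider $N$ clients with $\beta$-smooth losses, gradients bounded by $P$, a Polyak--\L ojasiewicz (PL) constant $\mu$ and an initial gap $\Delta$. Their convergence-rate theorem \cite[Theorem~4]{fedagg} states that after $T$ global iterations of $L$ local epochs,
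\begin{equation}\label{old}
F(\bar w^T)-F^*\le q^T\Delta+P^2\big(\beta L^2\delta_-\delta_++\beta^2L^4N\delta_+^4\big)\sum_{k=1}^{T-1}q^k,
\qquad q=1-2\mu(L\delta_--\beta L^2\delta_+^2).
\end{equation}
The second term does not vanish. Moreover, $q<1$ forces $\delta_+<1/(\beta L)$, and $q\ge1-\mu/(2\beta)$ for every choice of parameters. Thus \eqref{old} shows no benefit from a longer local phase. The floor-free FL analyses reviewed below concern other updates and rely on coordinated rates.

This paper determines how much coordination FedAgg needs. Put $r=\delta_+/\delta_-$ and $r_\star=(1+\sqrt5)/2$. The contributions are as follows.
\begin{itemize}
\item \emph{Exact convergence for arbitrary learning rates:} Bound \eqref{old} holds without its second term and without bounded gradients (Proposition~\ref{p:round}). Convergence persists for rates of order $1/\beta$, provided that $\delta_+-\delta_-$ is at most a constant times $1/(\beta L)$ (Theorem~\ref{t:general}). For nonconvex clients this order cannot be improved.

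\item \emph{Convergence up to the golden ratio:} Suppose that clients are convex and choose their rates once per iteration, and that the global loss has quadratic growth. For $r<r_\star$ and large $L$, FedAgg converges linearly with factor $1-(r_\star-r)/3$. For every $L$, linear convergence holds if $r<3/2$, and also for all $r<r_\star$ after a small penalty is added (Theorem~\ref{t:main}). No similarity between clients is assumed.

\item \emph{Sharpness of the threshold:} For every $r>r_\star$ we construct a problem on which FedAgg stays away from the optimum for all large $L$, with or without the penalty (Theorem~\ref{t:cycle}). If clients may be nonconvex, or may change rates within an iteration, the original method can diverge at any ratio above one (Proposition~\ref{p:fail}).
\end{itemize}

Section~\ref{s:related} reviews earlier work and Section~\ref{s:model} gives the model. Section~\ref{s:rates} studies the effect of the learning rates, Section~\ref{s:conv} states the convergence results, and Section~\ref{s:end} concludes. The paper is theoretical and reports no experiments.

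\section{Related Work}\label{s:related}

We group the literature by how it treats client drift, local adaptivity and unequal step sizes.

\subsection{Drift Correction in FL}
Li \emph{et al.} \cite{fedprox} penalize the distance to the global model, and our optional penalty is of this type. Karimireddy \emph{et al.} \cite{scaffold} correct drift with control variates in SCAFFOLD. Mitra \emph{et al.} \cite{fedlin} obtain exact linear convergence with unequal workloads by giving a client with $L_i$ steps the rate $1/(6\beta L_i)$. Jiang \emph{et al.} \cite{fedred} and Tovmasyan \emph{et al.} \cite{sharp} allow longer local phases under Hessian similarity. The latter prove sharp rates for SCAFFOLD with a common step size. Dai and Yan \cite{dai} treat convex clients whose average is strongly convex.

\subsection{Client-Specific Learning Rates in FL}
Wang \emph{et al.} \cite{fednova} normalize local updates to remove the inconsistency caused by unequal progress. Kim \emph{et al.} \cite{kim} adapt each client's rate to its local smoothness, and Sun \emph{et al.} \cite{lalr} prove linear speedup with locally adaptive rates. In these methods each client follows its own gradient. Yuan and Wang \cite{fedagg} introduce the aggregated-gradient update studied here.

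\subsection{Uncoordinated Step Sizes in Distributed Optimization}
Xu \emph{et al.} \cite{xu} and Nedi\'c \emph{et al.} \cite{nedic} combine gradient tracking with agent-specific constant steps. The linear rate in \cite{nedic} requires a ratio $1+O(1/\kappa)$, where $\kappa$ is the condition number. Li \emph{et al.} \cite{nids} admit unrelated fixed steps by building them into the mixing rule. These methods mix the models at every step, whereas FedAgg lets them separate for $L$ steps.

We know of no earlier improvement of \eqref{old}, and of no exact threshold for unequal rates in this setting. Several of our tools are familiar. Theorem~\ref{t:general} tracks the virtual average, as in \cite{stich}. The kinetic term in our Lyapunov function is typical of inertial methods \cite{alvarez}. Cycles have been used to disprove convergence of the heavy-ball method \cite{lessard,goujaud}. A moving average and the golden ratio also appear in Malitsky's algorithm \cite{malitsky}. There the average drives the iteration, while here it does not affect the iterates.

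\section{System Model and Problem Formulation}\label{s:model}

\subsection{Standard Federated Learning Model}
Client $i\in\{1,\dots,N\}$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and a weight $\theta_i>0$, with $\sum_i\theta_i=1$. The goal is to minimize $F=\sum_i\theta_iF_i$, whose infimum $F^*$ is finite. Norms are Euclidean. Table~\ref{tab} lists the notation.

\begin{table}[t]
\centering
\caption{Main Notation}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$L$, $T$ & numbers of local epochs and global iterations\\
$w^t_{i,l}$, $\bar w^t$ & local and global models\\
$\phi^t_{1,l}$, $\phi^t_{2,l}$ & mean-field terms: average gradient and average model\\
$\delta_-$, $\delta_+$ & bounds on the rates ($\delta_l$, $\delta_h$ in \cite{fedagg})\\
$r$, $\epsilon$, $r_\star$ & $\delta_+/\delta_-$,\ \ $r-1$,\ \ $(1+\sqrt5)/2$\\
$h(w)$, $\Delta$ & $F(w)-F^*$,\ \ $h(\bar w^0)$\\
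\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla F_i$ is $\beta$-Lipschitz.
\end{assumption}

\begin{assumption}[PL Condition]\label{a:pl}
For some $\mu>0$ and all $w$, $\|\nabla F(w)\|^2\ge2\mu h(w)$.
\end{assumption}

\begin{assumption}[Convexity and Quadratic Growth]\label{a:cvx}
Every $F_i$ is convex. There are a minimizer $w^*$ of $F$ and $\psi>0$ such that $h(w)\ge\frac\psi2\|w-w^*\|^2$ for all $w$.
\end{assumption}

Assumption~\ref{a:smooth} holds throughout, and the others are used only where stated. The growth inequality is Assumption~3 of \cite{fedagg}.

\subsection{Problem Formulation}
Iteration $t$ starts from $w^t_{i,0}=\bar w^t$. For $l=0,\dots,L-1$, the clients update
\begin{equation}\label{update}
w^t_{i,l+1}=w^t_{i,l}-\eta^t_{i,l}\,\phi^t_{1,l}-\gamma\,(w^t_{i,l}-\bar w^t),
\end{equation}
where
\[
\phi^t_{1,l}=\sum_j\theta_j\nabla F_j(w^t_{j,l}),\qquad \phi^t_{2,l}=\sum_j\theta_jw^t_{j,l}.
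\]
The server then sets $\bar w^{t+1}=\phi^t_{2,L}$. The penalty weight $\gamma\in[0,1)$ is optional, and $\gamma=0$ gives the recursion analyzed in \cite{fedagg}.

That paper weights the mean-field terms by $1/N$, which agrees with our choice for equal data sizes. For unequal sizes the weights $\theta_j$ are needed, since otherwise equal rates give gradient descent on a different objective. As in the analysis of \cite{fedagg}, gradients and mean-field terms are exact.

\begin{definition}[Learning-Rate Schedules]
An \emph{epoch-wise} schedule is any family $\eta^t_{i,l}\in[\delta_-,\delta_+]$, where $\delta_->0$. It is \emph{iteration-wise} if $\eta^t_{i,l}=\eta^t_i$ does not depend on $l$.
\end{definition}

Our upper bounds hold for every schedule of the stated kind, including adaptive and adversarial ones.

\begin{remark}
The proof of \eqref{old} also uses the rates only through their range. We take this range as a hypothesis, because the formula in \cite[Theorem~1]{fedagg} does not supply it. That formula is a fixed multiple of $\ip{\phi^t_{1,l}}{\sum_{k>l}(w^t_{i,k}-\phi^t_{2,k})}$, which averages to zero over the clients when the mean-field terms are exact.
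\end{remark}

\section{Analysis of Client-Specific Learning Rates}\label{s:rates}

We first reduce one iteration to a single gradient sequence. We then eliminate the individual rates from the analysis, which is possible for $r<r_\star$. Finally, we show that convergence can fail beyond this ratio.

\subsection{One Gradient Sequence for All Clients}
Fix an iteration of an iteration-wise schedule and omit the index $t$. Put $w=\bar w^t$ and $p_i=\delta_+/\eta_i-1\in[0,\epsilon]$. Define
\begin{equation}\label{Psi}
\Psi(x)=\sum_i\theta_i(1+p_i)F_i\Big(\frac{x+p_iw}{1+p_i}\Big),\qquad
\lambda=\sum_i\frac{\theta_i}{1+p_i}\in[1/r,1],
\end{equation}
and
\[
\tau=\delta_+\sum_{l=0}^{L-1}(1-\gamma)^l,\qquad \omega=1-(1-\gamma)^L .
\]
Without the penalty, $\tau=L\delta_+$ and $\omega=0$.

\begin{lemma}\label{l:gd}
Let $x_0=w$ and $x_{l+1}=x_l-\delta_+\nabla\Psi(x_l)-\gamma(x_l-w)$. Then $\bar w^{t+1}=(1-\lambda)w+\lambda x_L$. If the $F_i$ are convex and $\beta\delta_++\gamma\le1$, then for every $y$,
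\begin{equation}\label{gd}
2\tau\big(\Psi(x_L)-\Psi(y)\big)\le\|w-y\|^2-\|x_L-y\|^2-\omega\|x_L-w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Induction on $l$ gives $w_{i,l}-w=(x_l-w)/(1+p_i)$ and $\phi_{1,l}=\nabla\Psi(x_l)$. Averaging proves the first claim.

The points $x_l$ are gradient steps of size $\delta_+$ on $f(x)=\Psi(x)+\frac{\gamma}{2\delta_+}\|x-w\|^2$. Since $\Psi$ is convex and $\beta$-smooth, $f$ is $(\gamma/\delta_+)$-strongly convex and $(1/\delta_+)$-smooth. The corresponding lower and upper quadratic bounds at $x_l$ give
\[
2\delta_+\big(f(x_{l+1})-f(y)\big)\le(1-\gamma)\|x_l-y\|^2-\|x_{l+1}-y\|^2 .
\]
Taking $y=x_l$ shows that $f(x_l)$ is nonincreasing. For fixed $y$, multiply by $(1-\gamma)^{L-1-l}$ and sum to obtain
\[
2\tau\big(f(x_L)-f(y)\big)\le(1-\omega)\|w-y\|^2-\|x_L-y\|^2 .
\]
This is \eqref{gd}, because $\tau\gamma/\delta_+=\omega$.
\end{proof}

\subsection{Eliminating the Individual Rates}
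A small value of $\Psi$ does not make $F(\bar w^{t+1})$ small. The average lies beyond the point where a slow client stopped, and that client's loss may rise steeply in between. We therefore evaluate $F$ at points pulled back toward earlier models.

\begin{proposition}[Rate-Free Comparison]\label{p:key}
Let the $F_i$ be convex and $r<r_\star$, so that $c:=1-\epsilon-\epsilon^2=1+r-r^2>0$. For any $v,x,z$, put
\[
u=(1-\epsilon)w+\epsilon v,\qquad \hat u=(1-\epsilon)x+\epsilon u,\qquad y=\frac{cz+\epsilon^2v}{1-\epsilon}.
\]
Then
\begin{equation}\label{key}
h(\hat u)\le\epsilon h(u)+\epsilon^2h(v)+c\,h(z)+(1-\epsilon)\big(\Psi(x)-\Psi(y)\big).
\end{equation}
\end{proposition}

\begin{proof}
Fix $i$. Write $p=p_i$, $m=(1-\epsilon)(1+p)$, $x'=(x+pw)/(1+p)$ and $y'=(y+pw)/(1+p)$. From $(1-\epsilon)w=u-\epsilon v$ we get
\[
\hat u=mx'+(\epsilon-p)u+\epsilon p\,v,\qquad my'=cz+pu+\epsilon(\epsilon-p)v .
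\]
All coefficients are nonnegative. Those on the right sum to $1$ in the first identity and to $m$ in the second. By convexity,
\begin{align*}
F_i(\hat u)&\le mF_i(x')+(\epsilon-p)F_i(u)+\epsilon pF_i(v),\\
mF_i(y')&\le cF_i(z)+pF_i(u)+\epsilon(\epsilon-p)F_i(v).
\end{align*}
When these are added, $p$ cancels from the coefficients of $F_i(u)$ and $F_i(v)$. Average with the weights $\theta_i$ and subtract $F^*$, using $\epsilon+\epsilon^2+c=1$.
\end{proof}

If $x$ minimizes $\Psi$ and $z=w^*$, then \eqref{key} gives $h(\hat u)\le\epsilon h(u)+\epsilon^2h(v)$. This is a scaled Fibonacci recurrence. Its growth factor is $r_\star\epsilon$, which is below one exactly when $r<r_\star$.

\subsection{Learning Rates That Prevent Convergence}

\begin{theorem}[Failure above the Golden Ratio]\label{t:cycle}
Let $\beta>0$ and $\delta_+/\delta_->r_\star$. There are equally weighted clients satisfying Assumptions~\ref{a:smooth} and~\ref{a:cvx}, with $F$ strongly convex, an iteration-wise schedule, an initial model and an integer $L_0$ with the following property. For every $L\ge L_0$ and every $\gamma\in[0,1/L]$ with $\beta\delta_++\gamma\le1$,
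\[
\|\bar w^t-w^*\|\ge\tfrac12\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Raising $\delta_-$ if necessary, assume $r<2$. Then $\epsilon<1$ and $\epsilon+\epsilon^2>1$, so we can choose $n\ge4$ with
\[
\Gamma:=\epsilon+\epsilon^2-1-\epsilon^n>0 .
\]
Let $e_k$ be the standard basis of $\mathbb R^n$, with indices modulo $n$. We will keep $\bar w^t$ near $e_t$.

\emph{Step 1: directions and rates.} For $s\in\mathbb Z_n$ and $1\le j\le n-1$, introduce a client $(s,j)$ with the vector
\[
a_{s,1}=e_s,\qquad a_{s,2}=e_{s-1}-\epsilon e_s+\epsilon^2e_{s+1},\qquad a_{s,j}=e_{s+1-j}-\epsilon e_{s+2-j}\quad(j\ge3).
\]
Put $c_j=1-\epsilon^{n-j}$. Since $c_j-\epsilon c_{j+1}=1-\epsilon$, $c_n=0$ and $\epsilon^2c_2=1-\epsilon+\Gamma$,
\begin{equation}\label{sum}
\sum_{j=1}^{n-1}c_ja_{s,j}=(1-\epsilon)\one+\Gamma e_{s+1}.
\end{equation}
For $j\ge2$, client $(s,j)$ is slow when $t\equiv s+1-j$. Client $(s,2)$ is also slow when $t\equiv s$. A slow client uses $\delta_-$, so $p=\epsilon$. In all other cases the rate is $\delta_+$, so $p=0$.

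Call $b=(e_{t+1}+pe_t)/(1+p)$ the client's reference point in iteration $t$. We claim that
\begin{equation}\label{sign}
\ip{a_{s,j}}{b}\ge0,\quad\text{with equality if }t\equiv s .
\end{equation}
In a slow iteration, $(1+\epsilon)\ip{a_{s,j}}{b}$ equals $-\epsilon+\epsilon$ or $\epsilon^2-\epsilon^2$, and hence vanishes. In any other iteration, the inner product is entry $t+1$ of $a_{s,j}$. A negative entry occurs only for $j\ge2$ and $t\equiv s+1-j$, which is a slow iteration. Finally, entry $s+1$ is zero unless $j=2$, in which case $t\equiv s$ is slow. This proves \eqref{sign}.

\emph{Step 2: losses.} Let $\xi=\Gamma/(2\sum_jc_j)$ and
\[
\ell_{s,j}(x)=\ip{a_{s,j}}{x}+\xi\big(\tfrac12-\ip{e_{s+1}}{x}\big).
\]
Since $\epsilon<1$, entry $s+1$ of a reference point is above $1/2$ if $t\equiv s$ and below $1/2$ otherwise. By \eqref{sign}, $\ell_{s,j}(b)<0$ if $t\equiv s$, and $\ell_{s,j}(b)>0$ otherwise. Let $2\zeta>0$ be the smallest of the finitely many values $|\ell_{s,j}(b)|$. Take a smooth convex $\chi:\mathbb R\to\mathbb R$ with $\chi'=-1$ on $(-\infty,-\zeta]$ and $\chi'=0$ on $[\zeta,\infty)$. Give client $(s,j)$ the loss $c_j\chi(\ell_{s,j}(x))$.

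There is $\varrho\in(0,1/4]$ such that each client's gradient is constant within distance $\varrho$ of each of its reference points. The constant is $-c_j(a_{s,j}-\xi e_{s+1})$ if $t\equiv s$, and zero otherwise. By \eqref{sum}, in iteration $t$ these gradients add up to
\begin{equation}\label{total}
-(1-\epsilon)\one-\tfrac\Gamma2e_{t+1}.
\end{equation}
Add $K$ clients that always use $\delta_+$, each with the loss
\[
\frac1K\Big(\frac\Gamma4\|x\|^2+(1-\epsilon)\ip{\one}{x}\Big).
\]
Their gradients at $e_{t+1}$ add up to the negative of \eqref{total}. Choose $K\ge4n^2/\varrho$, so that $1-\lambda\le n^2/K\le\varrho/4$ in every iteration. Multiply all losses by one positive constant to make them $\beta$-smooth. The last $K$ clients make $F$ and every $\Psi$ strongly convex, with a common constant $\psi>0$ that does not depend on $L$.

\emph{Step 3: trapping.} Suppose that $w=\bar w^t$ satisfies $\|w-e_t\|\le\varrho$. Each point $(e_{t+1}+pw)/(1+p)$ is within $\varrho$ of the corresponding reference point. Hence $\nabla\Psi(e_{t+1})=0$. Also $\|w-e_{t+1}\|\le2$.

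The map $x\mapsto(1-\gamma)x-\delta_+\nabla\Psi(x)$ has a symmetric Jacobian with eigenvalues in $[0,1-\psi\delta_+]$. Therefore
\[
\|x_{l+1}-e_{t+1}\|\le(1-\psi\delta_+)\|x_l-e_{t+1}\|+2\gamma ,
\]
and so
\[
\|x_L-e_{t+1}\|\le2(1-\psi\delta_+)^L+\frac{2\gamma}{\psi\delta_+}\le\frac4{\psi L\delta_+}.
\]
For $L\ge L_0:=\lceil8/(\psi\delta_+\varrho)\rceil$, Lemma~\ref{l:gd} gives
\[
\|\bar w^{t+1}-e_{t+1}\|\le\varrho/2+2(1-\lambda)\le\varrho .
\]
Starting from $\bar w^0=e_0$, we thus have $\|\bar w^t-e_t\|\le1/4$ for all $t$. The function $F$ is invariant under cyclic shifts of the coordinates, so its unique minimizer is a multiple of $\one$. Hence $\|e_t-w^*\|\ge\sqrt{1-1/n}>3/4$, which completes the proof.
\end{proof}

\begin{remark}
Quadratic losses do not reveal this threshold. Let them have Hessians $H_i\succeq0$ with weighted average $H\succ0$, and put $H'=\nabla^2\Psi$, so that $H/r\preceq H'\preceq H$. For $\gamma=0$ and $L\to\infty$, an iteration multiplies the error by $I-\lambda(H')^{-1}H$. This is a contraction in the $H$-norm for every $r<2$.
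\end{remark}

For the original method, no threshold above one exists unless the clients are convex and the schedule is iteration-wise.

\begin{proposition}[Necessity of the Hypotheses]\label{p:fail}
Let $\gamma=0$ and $0<\delta_-<\delta_+\le1/\beta$. In each of the following settings there is a problem satisfying Assumption~\ref{a:smooth}, with $F$ strongly convex, on which $(\bar w^t)$ is unbounded:
\begin{enumerate}
\item[(i)] two clients, one of them nonconvex, constant rates, and any $L$ with $\beta L(\delta_+-\delta_-)\ge8$;
\item[(ii)] convex quadratic clients, a suitable $L$, and a suitable epoch-wise schedule.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{x:fail}.

\section{Convergence Analysis}\label{s:conv}

We begin with the range of parameters in which \eqref{old} is informative.

\begin{proposition}[One-Round Progress]\label{p:round}
Let $\gamma=0$ and $\beta L\delta_+^2\le\delta_-$. For every epoch-wise schedule,
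\[
F(\bar w^{t+1})-F(\bar w^t)\le-(L\delta_--\beta L^2\delta_+^2)\,\|\nabla F(\bar w^t)\|^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{x:round}. Under Assumption~\ref{a:pl} it gives $h(\bar w^T)\le q^T\Delta$, with the same $q$ as in \eqref{old}. Summing it over $t$ likewise removes the additive term from \cite[Theorem~5]{fedagg}. The next result enlarges the range of rates.

\begin{theorem}[Nonconvex Clients]\label{t:general}
Let $\gamma=0$ and
\begin{equation}\label{cond}
\beta\delta_++\beta^2L(L-1)(\delta_+-\delta_-)^2\le1 .
\end{equation}
For every epoch-wise schedule,
\[
\frac1{TL}\sum_{t=0}^{T-1}\sum_{l=0}^{L-1}\|\nabla F(\phi^t_{2,l})\|^2\le\frac{2\Delta}{TL\delta_-}.
\]
Under Assumption~\ref{a:pl}, also $h(\bar w^T)\le\big(1+\min\{1,\mu L\delta_-\}\big)^{-T}\Delta$.
\end{theorem}

The proof is in Appendix~\ref{x:general}. Condition \eqref{cond} holds whenever $\beta L\delta_+\le1$, so it covers the range of \cite{fedagg}. It also holds when $\beta\delta_+\le3/4$ and $\beta L(\delta_+-\delta_-)\le1/2$. By Proposition~\ref{p:fail}(i), the constant $1/2$ cannot be raised to $8$.

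For convex clients, the allowed disagreement need not shrink with $L$. Let $\lambda_t=\sum_i\theta_i\eta^t_i/\delta_+$, as in \eqref{Psi}. Define moving averages of the global models by $u^0=v^0=\bar w^0$ and
\begin{equation}\label{avg}
v^{t+1}=(1-\lambda_t)v^t+\lambda_tu^t,\qquad u^{t+1}=(1-\epsilon)\bar w^{t+1}+\epsilon v^{t+1}.
\end{equation}
The server can compute them without changing the training process.

\begin{theorem}[Convergence Rate below the Golden Ratio]\label{t:main}
Let Assumptions~\ref{a:smooth} and~\ref{a:cvx} hold, with $\beta\delta_++\gamma\le1$ and $r<r_\star$. Define $\rho$ by either of the following:
\begin{enumerate}
\item[(a)] if $\psi\tau\ge18/(r_\star-r)$, let $\rho=(r_\star-r)/3$;
\item[(b)] if $g:=\min\{1+r-r^2,\ 3+\omega-2r\}>0$, let $\rho=\frac g{80}\min\{1,\psi\tau\}$.
\end{enumerate}
Then for every iteration-wise schedule and every $T$,
\begin{equation}\label{main}
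\|\bar w^T-w^*\|^2\le\frac{42\Delta}{\psi}(1-\rho)^T,\qquad
h(\bar w^T)\le\frac{21\beta\Delta}{\psi}(1-\rho)^T,\qquad
h(u^T)\le\frac{3\Delta}2(1-\rho)^T .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{x:main}.

\begin{remark}[The Exact Threshold]
For $\gamma=0$, case (a) and Theorem~\ref{t:cycle} show that $r_\star$ is the exact threshold for convergence at all sufficiently large $L$. Case (b) covers every $L$ when $r<3/2$.

For $\gamma=1/(2L)$ and $\beta\delta_+\le1/2$, we have $\omega\ge1-e^{-1/2}>2r_\star-3$ and $\tau=2\omega L\delta_+\ge\frac34L\delta_+$. Case (b) then covers every $L$ and every $r<r_\star$. Thus $r_\star$ is also the exact threshold for convergence of the penalized method at all $L\ge1$.
\end{remark}

\begin{remark}[What the Bounds Count]
Take $\gamma=0$, $\delta_+=1/\beta$ and a fixed $r<3/2$. Then $h(u^T)\le\varepsilon$ after
\[
O\Big(\big(1+\tfrac{\beta}{\psi L}\big)\log\tfrac{2\Delta}\varepsilon\Big)
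\]
global iterations, for $0<\varepsilon\le\Delta$. The bound improves in proportion to $L$ until $L$ reaches the condition number. As in \cite{fedagg}, $T$ counts model aggregations with the mean-field terms given. Computing those terms directly costs one gradient aggregation per epoch, so we claim no saving in total communication over \cite{fedred,sharp}.
\end{remark}

\section{Conclusion}\label{s:end}

FedAgg converges without an error floor and without bounded gradients. For nonconvex clients, the tolerable difference between learning rates is of order $1/(\beta L)$. For convex clients with iteration-wise rates, the tolerable ratio is the golden ratio. This holds for the original method with long local phases, and for a lightly penalized method with any number of epochs. Two cases of the threshold remain open: the boundary $r=r_\star$, and the unpenalized method with $3/2\le r<r_\star$ at intermediate values of $L$.

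\appendices

\section{Proof of Proposition~\ref{p:fail}}\label{x:fail}

\begin{proof}
(i) Take two equally weighted clients on $\mathbb R$. The first has loss $\frac\beta2w^2$ and rate $\delta_-$. The second has loss $-\frac{\beta\delta_-}{2\delta_+}w^2$ and rate $\delta_+$. Then $F''=\beta(\delta_+-\delta_-)/(2\delta_+)>0$. The changes of the two gradients cancel in every epoch, so $\phi^t_{1,l}=F''\bar w^t$ for all $l$. Hence
\[
\bar w^{t+1}=\Big(1-\beta L(\delta_+-\delta_-)\frac{\delta_-+\delta_+}{4\delta_+}\Big)\bar w^t ,
\]
and the multiplier is below $-1$.

(ii) Write $\delta_\pm=\eta(1\pm\sigma)$ with $0<\sigma<1$. For odd $n$ and independent uniform signs $s_j$, put $\nu=\frac1n\mathbb E|s_1+\dots+s_n|$. Then $n\nu^2\le1$, and $n\nu\to\infty$ as $n\to\infty$. Fix $n$ with $\sigma n\nu>1$.

\emph{The problem.} Let $R=\operatorname{diag}(\zeta,\zeta^2,\dots,\zeta^{2n})$ with $\zeta>0$ small. The clients are equally weighted and indexed by $s\in\{\pm1\}^{2n}$, with $F_s(w)=\frac12\ip{s}{Rw}^2$. These losses are convex, and $\beta$-smooth for small $\zeta$. Their average $\frac12\|Rw\|^2$ is strongly convex.

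\emph{The schedule.} Put $I_1=\{1,\dots,n\}$ and $I_2=\{n+1,\dots,2n\}$. Iterations alternate between types $m=1$ and $m=2$. Each consists of phases $k=1,\dots,2n$, where phase $k$ has $L_k=\lceil\zeta^{-2k-1}\rceil$ epochs. In a phase $k\in I_m$, client $s$ uses
\[
\eta_s=\eta\Big(1+\sigma s_k\operatorname{sign}\sum_{j\notin I_m}s_j\Big).
\]
In the other phases $\eta_s=\eta$. Averaging over $s$ gives $\mathbb E\eta_s=\eta$ and $\mathbb E[\eta_sss^\top]=\eta(I+\sigma E_k)$. Here $E_k=e_kb^\top+be_k^\top$ with $b=\nu\one_{I_{3-m}}$ if $k\in I_m$, and $E_k=0$ otherwise. Note that $\|E_k\|\le\|b\|\le1$.

\emph{One phase.} Put $z=R\phi_2$ and $y=R^{-1}\phi_1$. These vectors are equal at the start of an iteration. Within phase $k$, if $z$ has decreased by $a$, then $y$ has decreased by $(I+\sigma E_k)a$. Let $y^\circ$ be the value of $y$ when the phase starts, and set
\[
J(a)=\tfrac12a^\top(I+\sigma E_k)a-\ip{y^\circ}{a}.
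\]
An epoch replaces $a$ by $a-\eta R^2\nabla J(a)$. Thus $R^{-1}a$ performs gradient descent from $0$ on $x\mapsto J(Rx)$, which is convex and $2\zeta^2$-smooth.

Let $a_k^*$ minimize $J$ among vectors supported on the first $k$ coordinates. For small $\zeta$, the estimate \eqref{gd} without penalty shows that the final $a$ satisfies
\[
J(a)\le J(a_k^*)+\frac{\|R^{-1}a_k^*\|^2}{2\eta L_k}=J(a_k^*)+O(\zeta)\|y^\circ\|^2 .
\]
Since $J\le0$ along the phase, $\|\nabla J\|=O(\|y^\circ\|)$ there. Every coordinate of $a$ beyond the $k$th is therefore $O(L_k\zeta^{2k+2})\|y^\circ\|=O(\zeta)\|y^\circ\|$. Strong convexity of $J$ now gives $a\to a_k^*$ as $\zeta\to0$. Each phase is a linear map of $(z,y)$, so these maps and their finite products converge.

\emph{The limiting iteration.} In the limit, phase $k$ leaves the first $k$ coordinates of $y$ equal to zero and adds $\sigma E_ka_k^*$ to $z-y$. At the end $y=0$, so the initial vector $z$ is mapped to $z^+=\sigma\sum_{k\in I_m}E_ka_k^*$.

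For type 1 and $k\in I_1$ we have $a_k^*=z_ke_k$. Hence $z^+=\sigma\nu\big(\sum_{k\in I_1}z_k\big)\one_{I_2}$.

For type 2 and $k\in I_2$ we have $a_k^*=z_k(e_k-\sigma b)/(1-\sigma^2n\nu^2)$. Hence every $I_1$-coordinate of $z^+$ equals $\sigma\nu\sum_{k\in I_2}z_k/(1-\sigma^2n\nu^2)$.

Type 2 followed by type 1 therefore multiplies $\one_{I_2}$ by $(\sigma n\nu)^2/(1-\sigma^2n\nu^2)>1$. By continuity, the true two-iteration map has spectral radius above one for small $\zeta$. Some initial model then has an unbounded orbit.
\end{proof}

\section{Proof of Proposition~\ref{p:round}}\label{x:round}

\begin{proof}
Omit the index $t$. Put $G=\nabla F(\bar w^t)$, $\bar\eta_l=\sum_i\theta_i\eta_{i,l}$ and $D=\bar w^{t+1}-\bar w^t=-\sum_{l<L}\bar\eta_l\phi_{1,l}$. Smoothness gives $\|\phi_{1,l}-G\|\le\beta\delta_+\sum_{k<l}\|\phi_{1,k}\|$. By induction,
\[
\|\phi_{1,l}-G\|\le\big((1+\beta\delta_+)^l-1\big)\|G\| .
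\]
Let $x=\beta L\delta_+$, $y=\beta L\delta_-$ and $p=e^x-1-x$. The hypothesis gives $x^2\le y\le x\le1$, and the exponential series gives $p\le x^2(2+x)/4\le\frac34x^2$. Then
\[
\|G+\beta D\|\le\Big(1-\beta\sum_{l<L}\bar\eta_l\Big)\|G\|+\beta\delta_+\sum_{l<L}\|\phi_{1,l}-G\|\le(1-y+p)\|G\| .
\]
Since $0\le y-p\le x-p$,
\[
(1-y+p)^2-1+2y=2p+(y-p)^2\le x^2+2p(1-x)+p^2\le x^2+x^2\Big(1-\frac x2+\frac{x^2}{16}\Big)\le2x^2 .
\]
By smoothness of $F$,
\[
F(\bar w^{t+1})-F(\bar w^t)\le\frac{\|G+\beta D\|^2-\|G\|^2}{2\beta}\le-\frac{y-x^2}\beta\|G\|^2 ,
\]
which is the claim.
\end{proof}

\section{Proof of Theorem~\ref{t:general}}\label{x:general}

\begin{proof}
Fix an iteration and let $\bar\eta_l$ be as in Appendix~\ref{x:round}. Put
\[
s_l=\sum_i\theta_i|\eta_{i,l}-\bar\eta_l|,\qquad b_l=\|\phi_{1,l}-\nabla F(\phi_{2,l})\|,\qquad
S=\sum_{l<L}\bar\eta_l\|\phi_{1,l}\|^2,\qquad B=\sum_{l<L}\bar\eta_lb_l^2 .
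\]
Write $\bar\eta_l=(1-p)\delta_-+p\delta_+$ with $p\in[0,1]$. Bounding the convex function $|\cdot-\bar\eta_l|$ by its chord on $[\delta_-,\delta_+]$ gives $s_l\le2p(1-p)(\delta_+-\delta_-)$. Since $\bar\eta_l\ge p\delta_+$, we obtain $s_l^2/\bar\eta_l\le(\delta_+-\delta_-)^2/\delta_+$.

We have $w_{i,l}-\phi_{2,l}=-\sum_{k<l}(\eta_{i,k}-\bar\eta_k)\phi_{1,k}$. Smoothness and the Cauchy--Schwarz inequality yield
\[
b_l^2\le\beta^2\Big(\sum_{k<l}s_k\|\phi_{1,k}\|\Big)^2\le\frac{\beta^2l(\delta_+-\delta_-)^2}{\delta_+}\,S .
\]
By \eqref{cond}, it follows that $B\le\frac12(1-\beta\delta_+)S$.

Let $h_l=h(\phi_{2,l})$. Since $\phi_{2,l+1}=\phi_{2,l}-\bar\eta_l\phi_{1,l}$, smoothness gives
\begin{equation}\label{step}
h_{l+1}\le h_l-\frac{\bar\eta_l}2\|\nabla F(\phi_{2,l})\|^2-\frac{\bar\eta_l}2(1-\beta\delta_+)\|\phi_{1,l}\|^2+\frac{\bar\eta_l}2b_l^2 .
\end{equation}
Summing over the epochs,
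\[
h_0-h_L\ge\frac{\delta_-}2\sum_{l<L}\|\nabla F(\phi_{2,l})\|^2+\frac B2 .
\]
Summation over the iterations proves the first claim.

Summing \eqref{step} from epoch $l$ onward shows that $h_l\ge\max\{h_L-B/2,0\}$. Under Assumption~\ref{a:pl}, therefore,
\[
h_0-h_L\ge\mu L\delta_-\max\{h_L-B/2,0\}+B/2\ge\min\{1,\mu L\delta_-\}\,h_L .
\]
This proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{x:main}

\begin{proof}
Fix an iteration and write $w,u,v,\lambda$ for $\bar w^t,u^t,v^t,\lambda_t$. By \eqref{avg}, $u=(1-\epsilon)w+\epsilon v$. Put $\hat u=(1-\epsilon)x_L+\epsilon u$. Lemma~\ref{l:gd} and \eqref{avg} give
\begin{equation}\label{mix}
(u^{t+1},v^{t+1})=(1-\lambda)(u,v)+\lambda(\hat u,u),\qquad\lambda\ge1/r>3/5 .
\end{equation}
In each case we construct a jointly convex function $\mathcal E$ that contracts from $(u,v)$ to $(\hat u,u)$. By \eqref{mix}, it then contracts along $(u^t,v^t)$.

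\emph{A common inequality.} Let $k=\epsilon+\epsilon^2=1-c$. For $s\in[0,c]$, put
\[
D=u-v,\qquad\hat D=\hat u-u,\qquad W=\hat D-\epsilon D,\qquad a=s(u-w^*).
\]
Apply Proposition~\ref{p:key} with $x=x_L$ and $z=u-a/c$. Convexity gives $c\,h(z)\le(c-s)h(u)$. The point $y$ of that proposition satisfies $(1-\epsilon)(w-y)=kD+a$, and we have $(1-\epsilon)(x_L-w)=W$. Combining \eqref{key} with \eqref{gd},
\begin{equation}\label{common}
h(\hat u)\le(1-\epsilon^2-s)h(u)+\epsilon^2h(v)+AQ,
\end{equation}
where
\[
A=\frac1{2\tau(1-\epsilon)}\le\frac3{2\tau},\qquad Q=\|kD+a\|^2-\|W+kD+a\|^2-\omega\|W\|^2 .
\]
The bound on $A$ uses $1-\epsilon>r_\star^{-2}>1/3$.

\emph{Case (a).} Let $\sigma=r_\star-r=r_\star^{-1}-\epsilon$, and take $s=c$. Then $kD+a=(u-w^*)-k(v-w^*)$. Quadratic growth gives
\[
AQ\le A\|kD+a\|^2\le\frac6{\psi\tau}\big(h(u)+h(v)\big)\le\frac\sigma3\big(h(u)+h(v)\big).
\]
Define $\mathcal E(u,v)=h(u)+r_\star^{-2}h(v)$. Since $\epsilon+r_\star^{-2}=1-\sigma$, inequality \eqref{common} implies
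\[
\mathcal E(\hat u,u)\le\Big(1-\frac{2\sigma}3\Big)h(u)+\Big(\epsilon^2+\frac\sigma3\Big)h(v).
\]
As $r_\star\epsilon<1$,
\[
r_\star^2\Big(\epsilon^2+\frac\sigma3\Big)\le r_\star\epsilon+\frac{r_\star^2\sigma}3=1-\Big(r_\star-\frac{r_\star^2}3\Big)\sigma\le1-\frac{2\sigma}3 .
\]
Thus $\mathcal E(\hat u,u)\le(1-2\sigma/3)\mathcal E(u,v)$. By \eqref{mix}, $\mathcal E(u^{t+1},v^{t+1})\le(1-\rho)\mathcal E(u,v)$.

\emph{Case (b).} Substituting $\hat D=W+\epsilon D$ and expanding verifies the identity
\[
Q=k\|D\|^2-k\|\hat D\|^2-(1+\omega-2\epsilon)\|W\|^2-\epsilon(1-\epsilon)\|W+(1+\epsilon)D\|^2-2\ip{W}{a}.
\]
Here $1+\omega-2\epsilon=3+\omega-2r\ge g$, and $-2\ip{W}{a}\le\frac g2\|W\|^2+\frac2g\|a\|^2$. Since $g\le c\le1-\epsilon$,
\[
\frac g2\|W\|^2+\epsilon(1-\epsilon)\|W+(1+\epsilon)D\|^2
\ge\frac{g\epsilon}2\big(\|W\|^2+\|W+(1+\epsilon)D\|^2\big)\ge\frac{gk}4\|D\|^2 .
\]
Consequently,
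\[
Q\le\Big(1-\frac g4\Big)k\|D\|^2-k\|\hat D\|^2+\frac2g\|a\|^2 .
\]
Take $s=\frac g{12}\min\{1,\psi\tau\}$, which is at most $c$. By quadratic growth,
\[
\frac{2A}g\|a\|^2\le\frac{6s^2}{g\psi\tau}h(u)\le\frac s2h(u).
\]
Define $\mathcal E(u,v)=h(u)+(\epsilon^2+s/4)h(v)+Ak\|u-v\|^2$. Then \eqref{common} gives
\[
\mathcal E(\hat u,u)\le\Big(1-\frac s4\Big)h(u)+\epsilon^2h(v)+\Big(1-\frac g4\Big)Ak\|D\|^2\le\Big(1-\frac s4\Big)\mathcal E(u,v).
\]
The last step uses $s\le g$ and $\epsilon^2+s/4\le1/2$. By \eqref{mix},
\[
\mathcal E(u^{t+1},v^{t+1})\le\Big(1-\frac{3s}{20}\Big)\mathcal E(u,v)=(1-\rho)\mathcal E(u,v).
\]

\emph{Conclusion.} In both cases $\mathcal E(u^0,v^0)\le\frac32\Delta$ and $\mathcal E(u,v)\ge h(u)+\epsilon^2h(v)$. Hence
\[
h(u^T)+\epsilon^2h(v^T)\le\tfrac32\Delta(1-\rho)^T ,
\]
which proves the third bound in \eqref{main}. We have $(1-\epsilon)(\bar w^T-w^*)=(u^T-w^*)-\epsilon(v^T-w^*)$ and $(1-\epsilon)^{-2}<r_\star^4<7$. Quadratic growth therefore gives
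\[
\|\bar w^T-w^*\|^2\le\frac{28}\psi\big(h(u^T)+\epsilon^2h(v^T)\big),
\]
which proves the first bound. The second follows from $h(\bar w^T)\le\frac\beta2\|\bar w^T-w^*\|^2$.
\end{proof}

\end{document}
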